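# From One Round to Exponentially Many: Vertex Cover Integrality Gaps in the Lovász–Schrijver Semidefinite Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou, Magen, Pitassi, and Tourlakis showed that, for suitable parameters, the Frankl–Rödl graph $G_m^\gamma$ keeps a Vertex Cover integrality gap of $2-\epsilon$ for $\Omega(\epsilon/\gamma)$ rounds of $LS_+$. We improve this bound exponentially, and we show that the new exponent is optimal up to a factor $O(\log(1/\gamma))$ for fixed $\epsilon$. The improvement comes from a theorem about all instances. If $\mathrm{gap}_r$ is the integrality gap of a vertex-weighted graph after $r$ rounds, then
$$2-\mathrm{gap}_r\le 28\ln(50r)\,(2-\mathrm{gap}_1).$$
When $\gamma\to0$ and $\gamma^2m\to\infty$, it follows that $G_m^\gamma$ has gap $2-o(1)$ as long as $\ln r=o(1/\gamma)$. Under the same assumptions we prove that its gap is $1+o(1)$ once $\ln r=\omega(\gamma^{-1}\ln(1/\gamma))$. This example also shows that the factor $\ln(50r)$ cannot be replaced by $o(\ln r/\ln\ln r)$.

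**Key words.** vertex cover, integrality gap, Lovász–Schrijver hierarchy, Frankl–Rödl graph

**AMS subject classifications.** 68Q17, 68W25, 90C22

## 1. Introduction

In the Vertex Cover problem we look for a cheapest set of vertices that meets every edge of a graph. The natural linear relaxation is accurate within a factor of 2. The $LS_+$ procedure of Lovász and Schrijver [11] tightens this relaxation in rounds, using semidefinite constraints, until it becomes exact. Arora, Bollobás, Lovász, and Tourlakis [1] proposed studying how quickly such procedures reduce the factor.

The standard hard instances for semidefinite relaxations are the Frankl–Rödl graphs $G_m^\gamma$ [6]. Their $n=2^m$ vertices are the points of the cube, and their edges join points at distance $(1-\gamma)m$. Graphs of this kind were used by Kleinberg and Goemans [9] and by Charikar [5], whose solution survives one round of $LS_+$. Georgiou, Magen, Pitassi, and Tourlakis [7] showed that a gap of $2-\epsilon$ survives $\Omega(\epsilon/\gamma)$ rounds. With $\gamma=\Theta(\sqrt{\log m/m})$ and fixed $\epsilon$, this is $\Omega(\sqrt{\log n/\log\log n})$ rounds. They observed that their bound is of the order of the odd girth, and they asked what happens in later rounds.

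Other graphs give a gap of $7/6-\epsilon$ for linearly many rounds of $LS_+$ [14], a gap of $2-\epsilon$ for linearly many rounds of the linear procedure $LS$ [15], and a gap of $1.36$ for polynomially many Lasserre levels [16]. A recent preprint [13] proves NP-hardness of every fixed factor below 2. These results rest on specially built instances, and they do not describe the progress of $LS_+$ on a given graph. For the Frankl–Rödl graphs, Benabbas et al. [4] proved tight gaps for the first few levels of the Sherali–Adams semidefinite hierarchy. Kauers, O'Donnell, Tan, and Zhou [8] showed that, for constant $\gamma\le1/4$, sum-of-squares proofs of degree $O(1/\gamma)$ close the gap. This suggests that the bound of [7], which to our knowledge is the best published one for these graphs, might have the right order.

We show that the true number of rounds is exponentially larger, for a reason that applies to every graph. Let $\mathrm{gap}_r$ be the ratio of the optimum to the value of the $r$-round relaxation. We prove that every vertex-weighted graph with positive optimum satisfies
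$$2-\mathrm{gap}_r\le 28\ln(50r)\,(2-\mathrm{gap}_1)\qquad(r\ge1).\tag{1}$$
Thus any instance with a one-round gap of $2-\delta$ keeps a gap of $2-\epsilon$ for $\lfloor e^{\epsilon/(28\delta)}/50\rfloor$ rounds.

We then show that little more is possible. Let $\alpha_r$ be the upper bound on the independence number given by $r$ rounds. For $\gamma\le1/1200$, with $m$ and $\gamma m$ even, we prove
$$\tfrac12(50r)^{-336\gamma}\ \le\ \frac{\alpha_r(G_m^\gamma)}{n}\ \le\ \tfrac12\,r^{-\gamma/(40\ln(1/\gamma))}+O\big(\gamma+(\gamma^2m)^{-1/5}\big).\tag{2}$$
For $\gamma=\Theta(\sqrt{\log m/m})$, the gap is therefore still $2-o(1)$ after $\exp(o(\sqrt{\log n/\log\log n}))$ rounds. It is $1+o(1)$ after $\exp(\omega(\sqrt{\log n\log\log n}))$ rounds. The bounds (2) also show that (1) is optimal up to a factor $O(\log\log r)$. We do not remove the factor $\ln(1/\gamma)$ between the two exponents.

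**Organization of the paper.** Section 2 collects definitions and tools, and section 3 describes the arguments and their sources. Section 4 proves (1) and the lower bound in (2). Section 5 proves the upper bound. Section 6 lists what remains open.

## 2. Definitions, notation, and tools

### 2.1. The Lovász–Schrijver system

Let $G=(V,E)$ be a graph. We use independent set variables, so that $1-x_v$ is the usual Vertex Cover variable. This substitution commutes with the Lovász–Schrijver operator [11]. Put
$$K_0=\{x\in[0,1]^V:\ x_u+x_v\le1\text{ for all }uv\in E\}.$$
A vector $x\in[0,1]^V$ belongs to $K_{r+1}$ if there is a symmetric matrix $Y\in\mathbb R^{V\times V}$, called a *protection matrix*, with the following properties.

1. $Y_{vv}=x_v$ for all $v$, and $Y-xx^T$ is positive semidefinite (PSD).
2. For each $u$, the *conditioned vectors*
$$\Big(\frac{Y_{uv}}{x_u}\Big)_{v\in V}\qquad\text{and}\qquad\Big(\frac{x_v-Y_{uv}}{1-x_u}\Big)_{v\in V}$$
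belong to $K_r$. A vector with denominator zero is omitted.

This is the usual definition after taking a Schur complement. The sets $K_r$ are compact and convex, decrease with $r$, and contain the indicators of all independent sets. They are invariant under automorphisms of $G$. Property 2 forces $Y_{uv}\ge0$, with equality on edges.

Given nonnegative weights $w_v$, let $\mathrm{opt}$ be the least weight of a vertex cover. Put
$$\mathrm{sdp}_r=\min_{x\in K_r}\sum_vw_v(1-x_v),\qquad \mathrm{gap}_r=\frac{\mathrm{opt}}{\mathrm{sdp}_r},\qquad \alpha_r=\max_{x\in K_r}\sum_vx_v .$$
For unit weights, $\mathrm{gap}_r=(n-\alpha)/(n-\alpha_r)$, where $\alpha$ is the independence number.

### 2.2. Correlation matrices and tensoring

For $x\in(0,1)^V$ we write $Y_{uv}=x_ux_v(1+R_{uv})$ and call $R$ the *correlation matrix*. Property 1 says that $R$ is PSD and $R_{vv}=1/x_v-1$. The conditioned vectors have coordinates
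$$x_v(1+R_{uv})\qquad\text{and}\qquad x_v(1-R_{uv}/R_{uu}).\tag{3}$$
If $R$ is the Gram matrix of some vectors, then $(R_{uv}^k)$ is the Gram matrix of their $k$th tensor powers. Entrywise powers therefore preserve positive semidefiniteness.

### 2.3. Pinned vectors

Write $\Gamma(U)$ for the set of neighbors of $U$. To *pin* an independent set $U$ in a vector is to set the coordinates in $U$ to 1 and those in $\Gamma(U)$ to 0. The following closure properties are standard.

**Lemma 1.** *Each $K_r$ is closed under pinning. If $x\in K_r$ and $0\le x'\le x$, then $x'\in K_r$.*

*Proof.* Let $U$ be independent, and let $Z\supseteq\Gamma(U)$ be disjoint from $U$. Let $\pi$ be the affine map that sets $U$ to 1 and $Z$ to 0. Clearly $\pi(K_0)\subseteq K_0$.

Suppose $\pi(K_r)\subseteq K_r$, and let $Y$ protect $x\in K_{r+1}$. Replace the rows and columns of $Y-xx^T$ indexed by $U\cup Z$ with zeros, and add $\pi(x)\pi(x)^T$. The result has property 1 for $\pi(x)$. Each of its conditioned vectors is either $\pi(x)$ or the image under $\pi$ of a conditioned vector of $Y$. Hence $\pi(x)\in K_{r+1}$.

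The second assertion follows from the case $U=\emptyset$ and convexity. ∎

We also use two immediate facts about an induced subgraph $H$. Restriction maps $K_r(G)$ into $K_r(H)$, and extension by zeros maps $K_r(H)$ into $K_r(G)$. Both follow by induction, by restricting or padding the protection matrices.

### 2.4. Frankl–Rödl graphs

Throughout, $0<\gamma<1$, and $m$ and $\gamma m$ are even integers. The graph $G_m^\gamma$ has vertex set $\{-1,1\}^m$ and unit weights. Two vertices are adjacent when their Hamming distance $d_H$ equals $(1-\gamma)m$.

The next lemma is essentially Charikar's construction [5]. Appendix A proves it in the form we need.

**Lemma 2.** *If $\gamma\le1/1200$, the constant vector with value $(1-12\gamma)/2$ belongs to $K_1(G_m^\gamma)$.*

### 2.5. Concentration and mixing in the cube

We use two consequences of the bounded differences inequality [12].

**Fact 1.** *A binomial variable with $M$ trials differs from its mean by more than $t$ with probability at most $2e^{-2t^2/M}$. If two subsets of $\{-1,1\}^M$ are at distance at least $t$, the product of their densities is at most $e^{-t^2/M}$.*

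Call a point of a cube *even* if it has an even number of negative coordinates. Appendix B proves the following routine estimate for Krawtchouk polynomials.

**Lemma 3.** *Let $N$ be sufficiently large, and let $s$ be even with $|1-2s/N|\le1/2$. Let $\Phi,\Phi'$ map the even points of $\{-1,1\}^N$ to vectors of norm at most 1. Suppose $\Phi(u)\cdot\Phi'(v)=0$ whenever $d_H(u,v)=s$. Then*
$$|\mathbb E\Phi\cdot\mathbb E\Phi'|\le\max\{|1-2s/N|,\ 1/(N-1)\}.$$

## 3. Overview of the proofs

The lower bound uses the two steps of [7]. We build a protection matrix by tensoring, and we then correct its conditioned vectors to a standard form. In [7], each correction costs $\Theta(\gamma)$ of the slack in the edge constraints. Our aim is to make the cost exponentially small.

We start from the correlation matrix of an arbitrary one-round solution and raise its entries to a large odd power $k$. Entries equal to $-1$ are unchanged, so the edges remain satisfied. Entries of size at most $1/2$ become exponentially small.

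The large entries are handled by pinning. The one-round constraints assign to each vertex a short real interval, in such a way that the interval of a vertex meets the reflected interval of each neighbor. Any odd coloring of the line therefore yields an independent set. We choose a random coloring for which pinning this set accounts for the large entries at no cost. Each round then costs only $e^{-\Omega(k)}$. The correction is related to the "splashes" that Schoenebeck, Trevisan, and Tulsiani [15] perform on trees. Its random cutoff resembles the geometrically distributed radii of Linial and Saks [10].

The upper bound uses the global correlation method of Barak, Raghavendra, and Steurer [3]; see Arora and Ge [2] for its use in coloring. Conditioning increases a bounded potential by the mean square of the covariances. We must show that this quantity is not too small whenever the solution has substantial average value. Concentration of measure puts almost every point of the cube near the antipode of a point with large value. The edge constraints then force the covariance vectors to survive noise of rate about $\gamma$. Hence they have Fourier weight in low degree.

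## 4. Main theorem

For $x\in K_1$ and $t\ge0$, define
$$\zeta_v=1-2x_v,\qquad z(t)_v=\tfrac12e^{-t\zeta_v}.$$

**Lemma 4.** *Let $x\in K_1$ satisfy $0\le\zeta_v\le1/100$ for all $v$. Let $k\ge3$ be odd, let $t\ge7k$, and put $\delta=28k(3/4)^k$. If $z(t)\in K_r$, then $z(t+\delta)\in K_{r+1}$.*

We first derive the lower bounds from this lemma.

**Theorem 1.** *Let $G$ be any graph, let $x\in K_1$, and let $r\ge1$. Then $K_r$ contains the vector*
$$x'_v=\begin{cases}\frac12(50r)^{-28\zeta_v}&\text{if }0\le\zeta_v\le1/100,\\[2pt] 0&\text{otherwise.}\end{cases}$$

*Proof.* By passing to an induced subgraph, we may assume that $0\le\zeta_v\le1/100$ everywhere. Let $k$ be the least odd integer with $(4/3)^k\ge28r$. Then $r\delta\le k$. Also $(4/3)^k\le50r$, so $8k\le28\ln(50r)$.

The vector $z(7k)$ lies in $K_0$ because its coordinates are at most $1/2$. Applying Lemma 4 $r$ times gives $z(7k+r\delta)\in K_r$. This vector dominates $x'$, so Lemma 1 finishes the proof. ∎

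**Theorem 2.** *For every graph with nonnegative vertex weights and $\mathrm{opt}>0$, and every $r\ge1$,*
$$2-\mathrm{gap}_r\le28\ln(50r)\,(2-\mathrm{gap}_1).$$

*Proof.* Put $t=28\ln(50r)$, so that $t>100$. Let $x\in K_1$ be optimal. The set $A=\{v:x_v\le1/2\}$ is a vertex cover, so its weight $W$ is at least $\mathrm{opt}$. We have
$$\mathrm{sdp}_1=\frac W2+D,\qquad\text{where}\quad D=\sum_{v\in A}\frac{w_v\zeta_v}2+\sum_{v\notin A}w_v(1-x_v).$$
Take $x'$ from Theorem 1 and pin the independent set $U=\{v:x_v>3/4\}$. Call the result $x''\in K_r$. We bound its cost at each vertex.

- If $v\in A$ and $\zeta_v\le1/100$, then $v\notin\Gamma(U)$, so $1-x''_v\le\frac12+t\zeta_v/2$.
- If $v\in A$ and $\zeta_v>1/100$, the same bound holds because its right side exceeds 1.
- If $1/2<x_v\le3/4$, then $1-x''_v\le4(1-x_v)$.
- If $v\in U$, then $1-x''_v=0$.

Thus $\mathrm{sdp}_r\le W/2+tD$. Since $W\ge\mathrm{opt}$, this gives
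$$2\,\mathrm{sdp}_r-\mathrm{opt}\le t\,(2\,\mathrm{sdp}_1-\mathrm{opt}).$$
Divide by $\mathrm{sdp}_r$ and use $\mathrm{sdp}_r\ge\mathrm{sdp}_1$. ∎

Theorem 1 and Lemma 2 together give the first half of (2).

**Corollary 1.** *If $\gamma\le1/1200$ and $r\ge1$, then $\alpha_r(G_m^\gamma)\ge\frac n2(50r)^{-336\gamma}$.*

### 4.1. Proof of Lemma 4

Call $\rho\in\mathbb R^V$ *admissible* if both $(x_v(1+\rho_v))_v$ and $(x_v(1-\rho_v/2))_v$ belong to $K_0$. The correction step is the following lemma, which is proved in section 4.2.

**Lemma 5.** *Assume the hypotheses of Lemma 4, including $z(t)\in K_r$. For every admissible $\rho$ there is $y\in K_r$ such that*
$$y_v\ge z(t+\delta)_v\,(1+\rho_v^k)\quad\text{for all }v,$$
*and $y_v=1$ whenever $x_v(1+\rho_v)=1$.*

Let $R$ be a correlation matrix witnessing $x\in K_1$, and put $p=z(t+\delta)$. By Lemma 1, $p\in K_r$. Define
$$R'_{uv}=R_{uv}^k\quad(u\ne v),\qquad R'_{vv}=1/p_v-1 .$$
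We have $R_{vv}=(1+\zeta_v)/(1-\zeta_v)\le e^{3\zeta_v}$, whereas $R'_{vv}\ge e^{t\zeta_v}$. So $R'$ is the entrywise $k$th power of $R$ plus a nonnegative diagonal matrix, and it is PSD. It remains to show that its conditioned vectors lie in $K_r$.

Fix $u$. By (3) and convexity,
$$(x_v(1+\lambda R_{uv}))_v\in K_0\qquad\text{for }-1/R_{uu}\le\lambda\le1 .$$
Since $1\le R_{uu}\le2$, both $(R_{uv})_v$ and $(-R_{uv}/R_{uu})_v$ are admissible.

The first conditioned vector of $R'$ equals 1 at $u$ and $p_v(1+R_{uv}^k)$ at $v\neq u$. It is nonnegative because $R_{uv}\ge-1$. Apply Lemma 5 with $\rho_v=R_{uv}$, noting that $x_u(1+R_{uu})=1$. The resulting $y$ dominates the conditioned vector, which therefore lies in $K_r$.

For the second conditioned vector, put $\rho_v=-R_{uv}/R_{uu}$ and $\theta=R_{uu}^k/R'_{uu}\in[0,1]$. The vector vanishes at $u$. Since $k$ is odd, its value at $v\ne u$ is
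$$p_v(1+\theta\rho_v^k)=(1-\theta)p_v+\theta\,p_v(1+\rho_v^k)\ge0 .$$
It is dominated by $(1-\theta)p+\theta y$, where $y$ comes from Lemma 5 for this $\rho$. So it too lies in $K_r$. ∎

### 4.2. Proof of Lemma 5: Constructing the correction

Admissibility gives $-1\le\rho_v\le2$. Define
$$L_v=2x_v(1+\rho_v)-1=\rho_v-\zeta_v(1+\rho_v),\qquad J_v=[L_v,\ L_v+3\zeta_v].$$
Then $L_v\in[-1,1]$ and $\rho_v\in J_v$.

**Claim 1.** *If $uv\in E$, then $J_u$ meets $-J_v$.*

*Proof.* The edge constraint for the first vector in the definition of admissibility says that $L_u+L_v\le0$. For the second vector, use the identity
$$2x_v(1-\rho_v/2)-1=-(L_v+3\zeta_v)/2 .$$
Its edge constraint then says that $(L_u+3\zeta_u)+(L_v+3\zeta_v)\ge0$. Hence $0\in J_u+J_v$. ∎

Put $j=k/2$. Let $\xi_1,\xi_2\in(0,1)$ each have distribution function $s\mapsto s^j$, and let $\sigma$ be a uniform sign. All three are independent. Define an odd function $\chi:\mathbb R\to\{-1,0,1\}$ by setting, for $s\ge0$,
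$$\chi(s)=\begin{cases}0&\text{if }s\le\xi_1,\\ \sigma&\text{if }\xi_1<s\le\xi_2,\\ 1&\text{if }s>\max(\xi_1,\xi_2).\end{cases}$$
Then $\mathbb E\chi(s)=s^k$ on $[-1,1]$, and $\chi\equiv1$ on $[1,\infty)$.

Let $U=\{v:\chi\equiv1\text{ on }J_v\}$. By Claim 1, $\chi$ takes the value $-1$ somewhere on $J_v$ for each $v\in\Gamma(U)$. So $U$ is independent, and pinning $U$ does not change any coordinate $v$ with $\chi\equiv0$ on $J_v$.

Let $y$ be the expectation of the vector obtained by pinning $U$ in $z(t)$. By Lemma 1 and convexity, $y\in K_r$. If $x_v(1+\rho_v)=1$, then $L_v=1$, so $v\in U$ always and $y_v=1$.

Now fix $v$ and drop it from the notation. Let $P_1$ and $P_0$ be the probabilities that $\chi\equiv1$ and $\chi\equiv0$ on $J$, respectively. Then
$$y_v\ge P_1+z(t)_vP_0=z(t)_v\,Q,\qquad\text{where}\quad Q=2e^{t\zeta}P_1+P_0 .$$
It suffices to prove
$$Q\ge e^{-\delta\zeta}(1+\rho^k).\tag{4}$$

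*Case 1: $|\rho|\le1/2$.* The set $\{|s|:s\in J\}$ is an interval of length at most $3\zeta$ inside $[0,0.53]$. The function $\chi$ is constant on $J$ unless $\xi_1$ or $\xi_2$ falls in this interval. That event has probability at most
$$6\zeta j(0.53)^{j-1}\le6\zeta k(3/4)^k .$$
Since $0\le1+\chi(\rho)\le2$ and $1+\rho^k\ge7/8$, we get
$$Q\ge2P_1+P_0\ge1+\rho^k-12\zeta k(3/4)^k\ge(1+\rho^k)(1-\delta\zeta/2).$$
As $k(3/4)^k<2$, we have $\delta\zeta/2<1/2$. Hence $1-\delta\zeta/2\ge e^{-\delta\zeta}$, which proves (4).

In the remaining cases $J$ avoids $[-0.47,0.47]$. The ratio between the absolute values of its endpoints is therefore at most $1+3\zeta/0.47\le e^{7\zeta}$.

*Case 2: $\rho>1/2$.* Write $J=[L,H]$. Then $P_1=L^j(1+L^j)/2$ and $P_0\ge1-H^j$. Since $t\ge7k$,
$$Q\ge e^{t\zeta}(L^j+L^k)+1-H^j\ge1+H^k\ge1+\rho^k .$$

*Case 3: $\rho<-1/2$.* Put $s=-\rho$ and write $J=[-h,-g]$, so that $h=s+\zeta(1-s)\in(1/2,1]$. Here $P_1=g^j(1-h^j)/2$ and $P_0=1-h^j$. Since $t\ge14j$,
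$$Q=(1-h^j)(1+e^{t\zeta}g^j)\ge(1-h^j)(1+h^j+7j\zeta h^j).$$
On the other hand, $h-s=\zeta(1-h)/(1-\zeta)$, and so
$$h^j-s^j\le jh^{j-1}(h-s)\le3j\zeta h^j(1-h^j).$$
Consequently,
$$1+\rho^k=(1-s^j)(1+s^j)\le(1-h^j)(1+3j\zeta h^j)(1+h^j)\le Q .$$
This proves (4) in all cases. ∎

## 5. A nearly matching upper bound

In this section $G=G_m^\gamma$ and
$$\eta=\max\{\gamma,\ (\gamma^2m)^{-1/5}\}.$$

**Lemma 6.** *There is an absolute constant $\eta_0\in(0,1/5)$ with the following property. Suppose $\eta\le\eta_0$ and $\eta\le p\le(1-3\eta)/2$, and put*
$$k=\Big\lfloor\frac5{2\gamma}\ln\frac{1-p}p\Big\rfloor .$$
*If $r>\gamma^{-13-7k}$, then $\alpha_r/n<p+4\eta$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for all $r\ge1$,*
$$\frac{\alpha_r(G_m^\gamma)}n\le\tfrac12\,r^{-\gamma/(40\ln(1/\gamma))}+C\eta .$$

*Proof.* By taking $C$ large, we may assume $\eta\le\eta_0$. Since $G$ is vertex-transitive, averaging an optimal solution shows that the constant vector $\alpha_r/n$ belongs to $K_r$. In particular, $\alpha_r/n\le1/2$.

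Put $\tau=\ln r/\ln(1/\gamma)$ and $p_0=\frac12e^{-\gamma\tau/40}$. If $1-2p_0<3\eta$, there is nothing more to prove. Otherwise $\gamma\tau/40\ge3\eta\ge3\gamma$, so $\tau\ge120$. For $p=\max(p_0,\eta)$ we have
$$\frac{1-p}p\le2e^{\gamma\tau/40}-1\le e^{\gamma\tau/20}.$$
Thus $k\le\tau/8$ and $13+7k<\tau$. Lemma 6 gives $\alpha_r/n<p_0+5\eta$. ∎

Letting $r\to\infty$ in Theorem 3 gives
$$\alpha(G_m^\gamma)\le C\eta n.\tag{5}$$
This is a weak form of the theorem of Frankl and Rödl [6], and it is all that we need. It gives $\alpha=o(n)$ whenever $\gamma\to0$ and $\gamma^2m\to\infty$. (A remark in [7, Appendix A] suggests that $\gamma^2m$ must grow like $\log m$. However, the Hamming ball used there has density at most $e^{-\gamma^2m/2}$, so it is no obstacle.)

**Corollary 2.** *Suppose $\gamma\to0$ and $\gamma^2m\to\infty$. Then $\mathrm{gap}_r(G_m^\gamma)$ tends to 2 if $\ln r=o(1/\gamma)$, and to 1 if $\ln r=\omega(\gamma^{-1}\ln(1/\gamma))$. For fixed $0<\epsilon\le1/2$, the first round $r$ with $\mathrm{gap}_r<2-\epsilon$ eventually satisfies*
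$$\Omega(\epsilon/\gamma)\le\ln r\le O\big((\epsilon/\gamma)\ln(1/\gamma)\big),$$
*with absolute implied constants.*

*Proof.* By (5), $\mathrm{gap}_r=(1-o(1))/(1-\alpha_r/n)$. Substitute the bounds of Corollary 1 and Theorem 3. ∎

**Corollary 3.** *For every sufficiently large $r$ there is an unweighted graph with $\mathrm{gap}_1\ge2-O(\ln\ln r/\ln r)$ and $\mathrm{gap}_r\le1.1$.*

*Proof.* Take $g=\lfloor\ln r/(100\ln\ln r)\rfloor$, $\gamma=1/g$, and $m=2g^7$. Then $\eta=\gamma$. Lemma 2 and (5) give $\mathrm{gap}_1\ge2-O(\gamma)$. Theorem 3 gives $\alpha_r/n\le\frac12e^{-5/2}+o(1)<0.05$. ∎

### 5.1. Passing to a smaller cube

We first replace $m$ by a dimension polynomial in $1/\gamma$. At the same time we replace the single distance defining $G$ by a range of distances. All estimates below hold when $\eta_0$ is small enough.

Put $d=\gamma m$ and $M_0=\gamma^{-2}\eta^{-5}$. Then $M_0\le m$ and $M_0\le\gamma^{-7}$. Define
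$$q=2\lceil m/M_0\rceil,\qquad M=\lceil(m-d)/q\rceil,\qquad N=m-qM .$$
Since $2m/M_0\le q\le4m/M_0\le d/2$, we have
$$M_0/6\le M\le M_0/2,\qquad d/2\le N\le d .$$
In particular $N\ge\eta^{-5}$. Also define
$$j_0=\frac{d-N/2}q,\qquad\theta=\frac{j_0}M\in[\gamma/2,\gamma],\qquad\Delta=\frac{\eta^2j_0}3 .$$
Then $\Delta^2/M\ge\eta^4\gamma^2M/36\ge1/(216\eta)$, so
$$2e^{-\Delta^2/(4M)}\le\eta^2.\tag{6}$$

Split the $m$ coordinates into $M$ blocks of size $q$ and one remaining block of size $N$. For $a\in\{-1,1\}^M$, let $V_a$ consist of the vertices that equal $a_i$ throughout the $i$th block, for each $i$, and are even on the remaining block.

Let $x\in K_1$ have protection matrix $Y$. Choose vectors $F_v$ with Gram matrix $Y-xx^T$, and define
$$f(a)=\mathbb E_{v\in V_a}x_v,\qquad F(a)=\mathbb E_{v\in V_a}F_v,\qquad\mu=\mathbb E_af(a).$$
Since $\|F_v\|^2=x_v(1-x_v)$, Jensen's inequality gives
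$$\|F(a)\|^2\le f(a)(1-f(a)).\tag{7}$$

**Claim 2.** *If $|d_H(-a,a')-j_0|\le\Delta$, then $|f(a)f(a')+F(a)\cdot F(a')|\le\eta^2$.*

*Proof.* Let $j=d_H(-a,a')$. A vertex of $V_a$ and a vertex of $V_{a'}$ are adjacent exactly when their distance on the remaining block is
$$s=(m-d)-q(M-j)=N-d+qj .$$
This number is even, and
$$|1-2s/N|=2q|j-j_0|/N\le\eta^2,$$
because $2qj_0/N\le3$. The vectors $(x_v,F_v)$ have Gram matrix $Y$. They therefore have norm at most 1 and are orthogonal across edges. Now apply Lemma 3. ∎

### 5.2. Proof of Lemma 6

We first show that a solution of large average value has correlations that conditioning can exploit.

**Claim 3.** *If $\mu\ge p+3\eta$, then $\mathbb E_{a,a'}(F(a)\cdot F(a'))^2\ge\gamma^{12+7k}$, where $a,a'$ are independent and uniform.*

*Proof.* Put $b=p/(1-p)$. Let $T$ be the operator that averages a function over independent flips of its $M$ coordinates, each with probability $\theta$.

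The set $S=\{a:f(a)\ge p\}$ has density at least $3\eta$. By Fact 1 and (6), all but an $\eta$ fraction of the points $c$ satisfy $d_H(c,-a)\le\Delta/2$ for some $a\in S$. Fix such $c$ and $a$.

Let $a'$ be obtained from $c$ by the random flips. By Fact 1 and (6) again, the pair $a,a'$ satisfies the hypothesis of Claim 2 except with probability $\eta^2$. The expression in that claim is always at most 1. Hence
$$f(a)\,Tf(c)+F(a)\cdot TF(c)\le2\eta^2 .$$
Divide by $f(a)\ge p\ge\eta$ and use (7) to obtain
$$Tf(c)\le2\eta+b^{-1/2}\|TF(c)\|.$$
At the exceptional points we use $Tf(c)\le1$. Averaging over $c$ gives $\mu-3\eta\le b^{-1/2}\,\mathbb E\|TF\|$. Moreover, $(\mu-3\eta)/\mu\ge p/(p+3\eta)\ge b$. Therefore
$$\mathbb E\|TF\|^2\ge b^3\mu^2.\tag{8}$$

Expand $F(a)=\sum_{A\subseteq[M]}\widehat F(A)\prod_{i\in A}a_i$. The left side of (8) equals $\sum_A(1-2\theta)^{2|A|}\|\widehat F(A)\|^2$. For $|A|>k$, the multiplier is at most $e^{-2\gamma|A|}\le b^5$. By (7),
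$$\sum_A\|\widehat F(A)\|^2\le\mu(1-\mu)\le\mu^2/b .$$
Each of $\mu$, $b$, and $1-b$ is at least $\eta\ge\gamma$. So (8) implies
$$\sum_{|A|\le k}\|\widehat F(A)\|^2\ge\mu^2b^3(1-b)\ge\gamma^6 .$$
This sum has at most $(M+1)^k\le\gamma^{-7k}$ terms. Parseval's identity and Cauchy–Schwarz now give
$$\mathbb E_{a,a'}(F(a)\cdot F(a'))^2=\sum_{A,A'}\big(\widehat F(A)\cdot\widehat F(A')\big)^2\ge\sum_{|A|\le k}\|\widehat F(A)\|^4\ge\gamma^{12+7k}.\qquad∎$$

Suppose now that $\alpha_r/n\ge p+4\eta$. We construct a martingale $x^0,\dots,x^r$ with $x^i\in K_{r-i}$, starting from the constant vector $\alpha_r/n$.

Given $x=x^i$ with $i<r$, fix a protection matrix witnessing $x\in K_{r-i}$. Choose $a$ uniformly, and then choose $u\in V_a$ uniformly. Let $x^{i+1}$ be the first conditioned vector at $u$ with probability $x_u$, and the second one otherwise.

If $0<x_u<1$, this step changes $f(a')$ by a mean-zero amount with variance
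$$\frac{(F_u\cdot F(a'))^2}{x_u(1-x_u)}\ge(F_u\cdot F(a'))^2 .$$
If $x_u\in\{0,1\}$, then $F_u=0$ and nothing changes. By Jensen's inequality over $u\in V_a$, the potential $\Psi=\mathbb E_{a'}f(a')^2$ therefore increases in conditional expectation by at least $\mathbb E_{a,a'}(F(a)\cdot F(a'))^2$.

At every step, $\mu\le1$ and $\mathbb E\mu\ge p+4\eta$. So Claim 3 applies with probability at least $\eta\ge\gamma$. Each step thus increases $\mathbb E\Psi$ by at least $\gamma^{13+7k}$. Since $0\le\Psi\le1$, we conclude that $r\le\gamma^{-13-7k}$. This proves Lemma 6. ∎

## 6. Discussion and open problems

Theorem 2 reduces the search for near-2 gaps after many rounds of $LS_+$ to a one-round problem. By Corollary 3, the best possible factor in that theorem lies between $\Omega(\log r/\log\log r)$ and $O(\log r)$. We do not know which is correct. The extra logarithm in Theorem 3 comes from counting the characters of degree at most $k$ in Claim 3. We have not tried to optimize the numerical constants.

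Theorem 2 fails if $r$ rounds of $LS_+$ are replaced by $r$ levels of the Lasserre hierarchy. For small constant $\gamma$ and large $m$, the graph $G_m^\gamma$ has one-round gap $2-O(\gamma)$. By [8], $O(1/\gamma)$ Lasserre levels reduce its gap to $1+o(1)$. By Corollary 1, $LS_+$ needs $e^{\Omega(1/\gamma)}$ rounds even to reach $3/2$. The two hierarchies are thus exponentially separated, in terms of $1/\gamma$, on the graphs of [7].

Our lower bounds also hold for the weaker system $LS$, but the proof of Theorem 3 uses positive semidefiniteness in an essential way. It would be interesting to know whether $LS$ closes the gap of $G_m^\gamma$ in $\exp(\gamma^{-1-o(1)})$ rounds as well.

## Appendix A. Proof of Lemma 2

Put $\lambda=1-2\gamma$, and let $\ell$ be the least even integer with $\ell\ge1/(2\gamma)$. Define
$$P(s)=\frac{\ell(s/\lambda)+(s/\lambda)^\ell}{\ell-1}.$$
This polynomial is convex, has nonnegative coefficients, and attains its minimum $-1$ at $s=-\lambda$. Its linear coefficient lies in $[1,\lambda^{-2}]\subseteq[1,1+4.2\gamma]$. Since $\lambda^{-\ell}\le3$, its other coefficient is at most $6.2\gamma$. Hence $|P(s)-s|\le11\gamma$ on $[-1,1]$.

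Let $x=(1-12\gamma)/2$ and $s_{uv}=(u\cdot v)/m$. Set $R_{uv}=P(s_{uv})$ for $u\ne v$, and set $R_{vv}=1/x-1$. As $R_{vv}\ge1+24\gamma\ge P(1)$, the matrix $R$ is PSD. As $-1\le R_{uv}\le R_{uu}$, both vectors in (3) have coordinates in $[0,1]$.

Consider an edge $vv'$ not containing $u$. The vector $v+v'$ has $\gamma m$ nonzero coordinates, so $|s_{uv}+s_{uv'}|\le2\gamma$. Thus $|R_{uv}+R_{uv'}|\le24\gamma$. In either conditioned vector, the sum over this edge is at most $x(2+24\gamma)\le1$.

On an edge $uv$ we have $R_{uv}=-1$. The first conditioned vector then vanishes at $v$, and the second vanishes at $u$. So these edge constraints hold too. ∎

## Appendix B. Proof of Lemma 3

Averaging over the points at distance $s$ is an operator on functions of the even points. Its eigenfunctions are the characters. Its nontrivial eigenvalues are
$$\kappa_i=\mathbb E(-1)^{|A\cap Z|},\qquad1\le i\le N-1,$$
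where $A$ and $Z$ are independent uniform subsets of $[N]$ of sizes $i$ and $s$.

Expand $\Phi$ and $\Phi'$ in characters. The average of $\Phi(u)\cdot\Phi'(v)$ over pairs at distance $s$ is zero, so Cauchy–Schwarz gives $|\mathbb E\Phi\cdot\mathbb E\Phi'|\le\max_i|\kappa_i|$. Since $\kappa_{N-i}=\kappa_i$, it suffices to consider $i\le N/2$.

Put $\rho=1-2s/N$. Then $\kappa_1=\rho$ and $\kappa_2=(N\rho^2-1)/(N-1)$, and both obey the claimed bound. The Krawtchouk recurrence is
$$(N-i)\kappa_{i+1}=N\rho\,\kappa_i-i\,\kappa_{i-1}.$$
For $2\le i\le N/4$ it gives $|\kappa_{i+1}|\le\max(|\kappa_i|,|\kappa_{i-1}|)$, because $|\rho|\le1/2$.

For $N/4\le i\le N/2$, apply Parseval's identity to the uniform distribution on $s$-subsets. For large $N$ it gives
$$\kappa_i^2\le\frac{2^N}{\binom Ni\binom Ns}\le\frac{2^N}{\binom N{\lceil N/4\rceil}^2}\le2^{-N/2}\le\frac1{(N-1)^2}.\qquad∎$$
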